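# Composition operators, foliations, and the fan-in of feedforward networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for every $d\ge3$ there is an entire function of $d$ variables which no finite feedforward network of $C^{d-1}$ functions of $d-1$ variables computes on any open set. More generally, an analytic function computed by $C^k$ nodes of fan-in $k$, $2\le k<d$, satisfies an algebraic differential equation. Our tool is a regularity theorem for sums of weighted composition operators.

**Contents.** 1. Introduction. 2. Foliations, and sums of composition operators. 3. Differential equations from feedforward networks. 4. Applications to Gaussian-kernel models.

## 1. Introduction

Many approximation and estimation rates for deep networks assume that the target is *compositional* [PMR+17, BK19, SH20, KL21, LWV+24]. A function of $d$ variables is taken to be computed by a finite graph whose nodes are $C^r$ functions of $k<d$ variables, and the rate is then governed by $k/r$. For continuous nodes this assumption is no restriction [Kol57]. Our question is whether, for a fixed finite $r$, it restricts an *analytic* target, when depth and size are unlimited and every node may depend on the target. This is a finite-smoothness form of Hilbert's thirteenth problem. Kolmogorov conjectured that the answer is yes for $d=3$, $k=2$, already when $r=1$; see [Vit04].

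Earlier obstructions are of three kinds. (i) Counting Taylor coefficients [Hil02, Ost20, FKF20, SMS24] requires the nodes to be differentiable to an order which grows with the network. (ii) Vitushkin's theorem [Vit54] produces non-representable targets of class $C^s$ only for $s<rd/k$. (iii) The results of [Vit64, Hen64, Fri72] concern linear superpositions, in which the inner maps and weights are fixed in advance.

Here we answer the question in every dimension and for every fan-in $2\le k<d$, with $r=k$ (Theorem 3.4 and Corollary 4.1). We know of no earlier result of this kind, at any fixed finite smoothness, for nodes of three or more variables. The range $1\le r<k$, which contains Kolmogorov's original formulation, is not covered.

The difficulty is that the network can be differentiated only $k$ times, while eliminating its nodes takes many more derivatives. However, the rough functions created by one differentiation enter linearly. We show that they can be exchanged for Lipschitz functions satisfying the same equation, after which we may differentiate again.

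## 2. Foliations, and sums of composition operators

This section makes no reference to networks. It treats the following question, which is answered in Theorem 2.13.

**Problem.** Let $u_1,\dots,u_p$ be submersions, and let $M_j,g$ be Lipschitz. Suppose that
$$\sum_{j=1}^pM_j\,(a_j\circ u_j)=g\tag{2.1}$$
has a measurable solution $(a_j)$. Does it have a Lipschitz solution?

The given solution need not be regular. If $u_1=(x,y)$, $u_2=(y,z)$ and $M_j=1$, any function of $y$ can be added to $a_1$ and subtracted from $a_2$. We must therefore keep track of the variables shared by each subfamily of the $u_j$.

Several ideas are borrowed. Lemmas 2.1 and 2.3 are finite-smoothness forms of familiar facts on iterated flows [Sus73, CNSW99]. The induction over subfamilies is modeled on $N$-body spectral theory [ABG96], and the two-norm inequalities on [ITM50]. Closed ranges of linear superpositions in the plane appear in [Hen64], and regularity by averaging in [Jár05].

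**Conventions.** Throughout, $k\ge2$, $n=k+1$, and $U\subset\mathbb R^n$ is open. Sets and functions are Borel, $|G|$ is Lebesgue measure, and $[\phi]$ is the Lipschitz constant of $\phi$. We use Lusin's theorem for maps into separable metric spaces, and three further facts.

- The gradient of a locally Lipschitz function vanishes a.e. on its zero set.
- For compact $F\subset\mathbb R^n$ there is a linear extension $\phi\mapsto\tilde\phi$ from $C(F)$ to $C(\mathbb R^n)$ with $\|\tilde\phi\|_\infty\le\|\phi\|_\infty$ and $[\tilde\phi]\le C_n[\phi]$ [Ste70, VI.2].
- A Borel subset of $\mathbb R^l\times Z$, with $Z$ Polish, has a Lebesgue measurable projection to $\mathbb R^l$, and a Lebesgue measurable selection over it [Kec95, 18.1, 21.10].

### 2.1. Leaves and words

A *coordinate field* is a coordinate vector field of a $C^k$ chart. It is $C^{k-1}$, and its flow is $C^k$. The *brackets of length $l$* are the fields $[Y_1,[Y_2,\dots,Y_l]]$. They are $C^{k-l}$.

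**Lemma 2.1.** *Let $\mathscr Y$ be a finite set of coordinate fields. Suppose that their brackets of length $\le k$ span a distribution $D$ of constant rank which their flows preserve. Let $Y_1,\dots,Y_m$ consist of $n^2$ consecutive blocks, each with set of entries $\mathscr Y$, and put $\Phi_s=e^{s_mY_m}\circ\dots\circ e^{s_1Y_1}$. Given $x_0$, there is $\rho>0$ such that, for every $x$ near $x_0$, the derivative $\partial_s\Phi_s(x)$ has range $D$ for a.e. $|s|<\rho$.*

*Proof.* Consider a segment of $k$ consecutive blocks, and renumber its fields and parameters from $1$. Fix the earlier parameters. Let $x$ now be the point they lead to, and let $V\subset D(x)$ be the range of the derivative in those parameters. Pulled back to $x$, the derivative in $s_i$ is
$$Z_i(s)=\big((e^{s_1Y_1})^*\cdots(e^{s_{i-1}Y_{i-1}})^*Y_i\big)(x)\in D(x),$$
which is $C^{k-1}$ in $(x,s)$.

Suppose $V\ne D(x)$, and take a unit vector $\xi\in D(x)$ orthogonal to $V$. Some bracket of length $l\le k$ has inner product with $\xi$ of modulus at least $c>0$, where $c$ is independent of $x$ and $\xi$. Take its entries from successive blocks, at positions $i_1<\dots<i_l$. Then
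$$\partial_{s_{i_1}}\cdots\partial_{s_{i_{l-1}}}(\xi\cdot Z_{i_l})(0)=\xi\cdot[Y_{i_1},[Y_{i_2},\dots,Y_{i_l}]](x).$$
By uniform continuity, this derivative has no zero in $|s|<\rho$, with $\rho$ independent of $x,\xi$. All derivatives of order $\le k-1$ of a $C^{k-1}$ function vanish a.e. on its zero set. Hence $\xi\cdot Z_{i_l}\ne0$ a.e., and the segment raises the rank for a.e. choice of its parameters. There are at least $n$ disjoint segments, so Fubini's theorem finishes the proof. ∎

**Definition 2.2.** Let $u_1,\dots,u_p:U\to\mathbb R^k$ each be part of a $C^k$ chart $(u_j,\sigma_j)$, and put $X_j=\partial/\partial\sigma_j$. The system is *regular* if, for each nonempty $J\subset\{1,\dots,p\}$, there is a $C^k$ chart $(\theta_J,\sigma_J)$ on $U$ such that $\ker D\theta_J$ is spanned everywhere by the brackets of length $\le k$ of the $X_j$, $j\in J$.

We allow $\theta_J$ to take values in $\mathbb R^0$, and we take $\theta_{\{j\}}=u_j$. Omitting or repeating maps preserves regularity.

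**Lemma 2.3.** *Every finite system of $C^k$ submersions $U\to\mathbb R^k$ is regular on some nonempty open subset.*

*Proof.* We treat one $J$ at a time. Let $D^l$ be spanned by the brackets of length $\le l$, and shrink $U$ so that $D^1,\dots,D^k$ have constant rank. If $\dim D^1=1$ or $\dim D^k=n$, the chart exists.

Otherwise the $k$ ranks lie in $\{2,\dots,k\}$, so $D^l=D^{l+1}$ for some $l<k$. Then $D=D^l$ is $C^1$, and $[X_j,Z]\in D$ for each $C^1$ section $Z$ and each $j\in J$. Thus $D=D^k$, and the flows preserve $D$. By Lemma 2.1, $\partial_s\Phi_s(x)$ has range $D$ at some $(x,s)$. Freeze all but $\dim D$ suitable parameters, and let $x$ vary in a small disc transversal to $D$. The resulting map is a local $C^k$ diffeomorphism, and its inverse is the required chart. ∎

Fix a regular system, a point $x_0$, a small open ball $B^+$ about $x_0$, and a smaller concentric closed ball $B$. The *$J$-leaves* are the level sets of $\theta_J$ in $B^+$. For $B^+$ small and $I\subset J$, every $I$-leaf lies in a $J$-leaf.

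We call the sets $J$ *letters*. The *union* of a word $w=J_1\cdots J_m$ is $\bigcup J_i$. Let $\gamma_J(x,s)$ be the point with coordinates $(\theta_J(x),s)$. For $s=(s_1,\dots,s_m)$, let $\Gamma_w(x,s)$ be the endpoint of the path which starts at $x$ and applies $\gamma_{J_1}(\cdot,s_1),\dots,\gamma_{J_m}(\cdot,s_m)$ in turn. It is defined when all the points visited lie in $B^+$.

A word with union $J$ is *smoothing* if, for every $x\in B^+$, the map $\Gamma_w(x,\cdot)$ is a submersion into the $J$-leaf of $x$ at a.e. $s$. A word is *full* if it consists of $n^2$ consecutive blocks, each containing all its letters. Put $L=n^{2^{p+1}}$.

**Lemma 2.4.** *For $B^+$ small enough, the following hold.*

1. *In any concatenation of $L$ nonempty words, some run of consecutive pieces is full.*
2. *Full words of length $\le L^2$ are smoothing.*
3. *Any concatenation of $L$ words with the same union is smoothing.*

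*Proof.* (1) If at most $q$ letters occur, then $n^{2q}$ pieces suffice. Indeed, split them into $n^2$ equal runs. Either each run contains all the letters, or induction applies to one of the runs.

(2) A step with letter $I$ is a composition of flows of the coordinate fields $\partial/\partial\sigma_I$. Passing from the parameters $s$ to the flow times is a triangular diffeomorphism. Each $X_j$, $j\in I$, is a $C^{k-1}$ combination of these fields. So Lemma 2.1 applies with $D=\ker D\theta_J$, where $J$ is the union. Only finitely many words are involved.

(3) Suppose that $v$ is smoothing with union $I$. Then $\Gamma_{w'vw''}(x,\cdot)$ is $\Gamma_{w'Iw''}(x,\cdot)$ composed with a map which is a.e. a submersion. Such a map pulls null sets back to null sets. Hence $w'vw''$ is smoothing if $w'Iw''$ is.

By (1) and (2), we may therefore shorten each piece to length $<L$ without changing its union $J$. By (1) and (2) again, the resulting word has a smoothing factor with union $J$. Each later step $(x,s)\mapsto\gamma_I(x,s)$, with $x$ in a $J$-leaf, is a submersion into that leaf. So the whole word is smoothing. ∎

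In the chart $(y,s)=(\theta_J,\sigma_J)$ write $dx=\rho_J(y,s)\,dy\,ds$, and give the leaf $\theta_J=y$ the measure $\mu_y=\rho_J(y,s)\,ds$. Define
$$T_J\phi(x)=\int_B\phi\,d\mu_{\theta_J(x)},\qquad T_j=T_{\{j\}},\qquad T_w=T_{J_1}\cdots T_{J_m}.$$
For $I\subset J$, the measure on every $J$-leaf is an integral of the measures on its $I$-leaves. Thus $T_I$ is positive semidefinite and uniformly bounded on $L^2(B,\mu_y)$ for all $J$-leaves. Likewise, an $L^2$ estimate on all $I$-leaves implies the same estimate on all $J$-leaves, and on $B$.

**Lemma 2.5.** *Let $w$ be smoothing with union $J$.*

1. *Let $x_i\to x$ and $\kappa_i\to\kappa$ in $L^1(ds)$, with supports in a fixed compact subset of the domain of $\Gamma_w(x,\cdot)$. Then the images of $\kappa_i\,ds$ under $\sigma_J\circ\Gamma_w(x_i,\cdot)$ have densities, which converge in $L^1$ to the density for $(x,\kappa)$.*
2. *For each $\varepsilon>0$ there is $\eta>0$ such that $T_J1_G(x)\le\eta$ implies $T_w1_G(x)<\varepsilon$, for all $x\in B$ and all $G$.*

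*Proof.* (1) Taking images does not increase total variation. So we may assume that $\kappa_i=\kappa$ is continuous, with small support near a point of submersion. The claim then follows by a change of variables.

(2) In each factor of $T_w$, replace $1_B$ by a larger continuous function with compact support in $B^+$. By (1), the resulting densities, for $x\in B$, form a compact subset of $L^1$. They are therefore uniformly integrable. ∎

### 2.2. Removing small sets

Removing a small set can almost empty some leaves. Removing those leaves can almost empty others. The next lemma bounds this process.

**Lemma 2.6.** *For each $\delta>0$ there is an inclusion-preserving operation $G\mapsto\widehat G\supset G$ on subsets of $B$ such that $|\widehat G|\le C_\delta|G|$, and $T_J1_{\widehat G}\le\delta$ on $B\setminus\widehat G$ for every $J$.*

*Proof.* For thresholds $\delta_J>0$, put $H_JG=\{x\in B:T_J1_G(x)>\delta_J\}$ and $H_w=H_{J_1}\cdots H_{J_m}$. Then
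$$1_{H_wG}\le(\delta_{J_1}\cdots\delta_{J_m})^{-1}T_w1_G.\tag{2.2}$$
Since $H_JG$ is a union of $J$-leaves in $B$, we have $H_IH_JG\subset H_JG$ for $I\subset J$.

Choose the thresholds by induction on the size of $J$. By (2.2) and Lemma 2.5(2), a small enough $\delta_J$ gives $H_vG\subset H_JG$ for all $G$ and all full words $v$ of length $\le L$ which have union $J$ and do not contain the letter $J$. We also require $\nu\delta_J\le\delta$, where $\nu$ is the number of words of length $<L$, the empty word included.

A word $w$ of length $L$ has a full factor, with union $J$ say. If $J$ is a letter of this factor, it occurs there after some $I\subset J$. So in either case one of the two inclusions gives $H_wG\subset H_{w'}G$ with $w'$ shorter.

Let $\widehat G$ be the union of the $H_wG$ over words of length $<L$. It contains each $H_JH_wG$, so $T_J1_{\widehat G}\le\nu\delta_J$ off $\widehat G$. The bound on $|\widehat G|$ follows from (2.2). ∎

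When $J$ is understood, we write $F_y=F\cap\theta_J^{-1}(y)$.

**Definition 2.7.** A nonempty compact set $F\subset B$ is *tame* if its nonempty relatively open subsets have positive measure and, for every $J$, the slice map $y\mapsto1_{\sigma_J(F_y)}\in L^1$ is continuous on $\theta_J(F)$.

**Lemma 2.8.** *Let $E\subset B$ have positive measure, let $\delta>0$, and fix finitely many Borel maps from $E$ to separable metric spaces. There is a tame $F\subset E$ on which these maps are continuous, and on which $T_J1_{E\setminus F}\le\delta$ for every $J$.*

*Proof.* Put $F_0=E$. Given $F_i$, use Lusin's theorem to find a compact $F_i'\subset F_i$ on which the given maps, and the slice maps of $F_i$ composed with $\theta_J$, are continuous. Set
$$F_{i+1}=F_i\setminus\widehat{F_i\setminus F_i'},$$
using Lemma 2.6 with parameter $2^{-i-1}\delta$. Take $F_i'$ so large that $|F_i\setminus F_{i+1}|\le2^{-i-2}|E|$.

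The set $F_\infty=\bigcap F_i=\bigcap F_i'$ is compact and has positive measure. On it, $T_J1_{F_i\setminus F_\infty}\le2^{-i}\delta$. So its slice maps are uniform limits of continuous maps.

Let $F$ be the support of Lebesgue measure on $F_\infty$. Suppose that a coordinate box meets $F_\infty$ in a null set. Then a.e. slice of $F_\infty$ is null in that box, and by continuity so is every slice over $\theta_J(F)$. Countably many such boxes cover $F_\infty\setminus F$. Thus $F$ and $F_\infty$ have the same slices over $\theta_J(F)$, up to null sets, and $F$ has the stated properties. ∎

### 2.3. Operators with closed range

Given $F$, a *monomial* is a formal product $m_0T_{J_1}m_1\cdots T_{J_l}m_l$, where the $m_i$ are bounded matrix functions supported on $F$. Its word is $J_1\cdots J_l$. A *polynomial* is a finite sum of monomials, and $1$ stands for $1_F$.

The *truncation* $W_J$ of a polynomial $W$ keeps the monomials whose letters all lie in $J$. Here $J=\emptyset$ is allowed. Truncation respects sums and products.

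**Lemma 2.9.** *Let $J\ne\emptyset$, and let $\|\cdot\|$ be a submultiplicative seminorm on the algebra generated by the monomials of $W$. Suppose $\|W_I^m\|\to0$ for all $I\subsetneq J$. Given $\varepsilon>0$, there are arbitrarily large $m$ with*
$$W_J^m=R+K,\qquad\|R\|\le\varepsilon,$$
*where all words of $K$ are smoothing with union $J$. Moreover $K=K_0+K_1$, where $K_0$ acts on the $J$-leaves by a bounded Borel kernel, and $K_1$ has norm $\le\varepsilon$ on bounded functions and on every $L^2(F_y)$.*

*Proof.* By inclusion–exclusion, $W_J^m=R'+K'$, where $R'=\sum_{I\subsetneq J}\pm W_I^m$ and all words of $K'$ have union $J$. Fix $m$ with $\|R'\|\le1/2$, and expand $(R'+K')^l$. The terms with fewer than $L$ factors $K'$ have total seminorm $O(l^L2^{-l})$. The words in the other terms are smoothing by Lemma 2.4(3).

By Lemma 2.5, $K$ has a kernel on the leaves whose rows are uniformly integrable. Its column integrals are bounded, since those of each $T_w$ are. Cut the kernel off at a large height to obtain $K_0$. The rest has small row integrals, and Schur's test gives the $L^2$ bound. ∎

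If $F$ is tame and $T_j1_F>0$ on $F$, put
$$P_j=\frac{1_F}{T_j1_F}\,T_j1_F,\qquad S_j=M_jP_jM_j,\qquad S=\sum_jS_j.$$
The operator $P_j$ preserves $C(F)$, and it is the orthogonal projection onto the functions of $u_j$. So $S$ is the operator in (2.1) multiplied by its adjoint.

**Theorem 2.10.** *Let $E\subset B$ have positive measure, and let $M=(M_j)$ be continuous on $B$. There are a tame $F\subset E$ on which all $T_j1_F>0$, and constants $0<c<C$, such that for every $J$ and $y$ the spectrum of $S_J$ on $L^2(F_y)$ lies in $\{0\}\cup[c,C]$.*

*Proof.* Repeatedly delete from $E$ the $\{j\}$-leaves on which the remaining set has measure $<c_0$, cycling through $j$. Each leaf is deleted at most once, so the total loss is at most $c_0\sum_j|u_j(B)|$. In the limit, the remaining set has measure $\ge c_0$ on every such leaf that meets it. For small $c_0$, Lemma 2.8 then gives a tame $F$ on which all $T_j1_F>0$.

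Call $z=(z_1,\dots,z_p)$ an *$I$-solution* on a set if, on that set, $z_j$ is a function of $u_j$, $z_j=0$ for $j\notin I$, and $M\cdot z=0$. We process the letters in order of size, shrinking $F$ as we go. To each processed $I$ we attach a finite list $Z_I$ of continuous $I$-solutions on $F$. With $P=\operatorname{diag}(P_j)$, set
$$\Delta=1-P+P\Big(MM^{\mathsf T}+\sum_I\sum_{z\in Z_I}z\,T_I\,z^{\mathsf T}\Big)P.$$
All truncations of $\Delta$ are positive semidefinite, and $\Delta_\emptyset=1$. The induction hypothesis is that, for some $c>0$,
$$\Delta_I\ge c\quad\text{on every $I$-leaf, for every processed $I$.}\tag{2.3}$$

Suppose $F'\subset F$ is tame, and $T_j1_{F\setminus F'}\le2\delta$ on $F'$ for all $j$, with $\delta$ small. Form $P'$ and $\Delta'$ on $F'$ using the same lists. Comparing the rank-one operators on each $\{j\}$-leaf gives $\|1_{F'}P_j-P_j'\|\le C\sqrt\delta$. Hence, for every $I$ and on every $I$-leaf,
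$$\|\Delta_I'-1_{F'}\Delta_I1_{F'}\|\le C\sqrt\delta.\tag{2.4}$$
Now let $J$ be the next letter.

*Step 1. There are few near-zero modes.* Put $W=1-\Delta/C_1$ with $C_1$ large. By (2.3), Lemma 2.9 applies to the supremum of the operator norms on the $J$-leaves. It gives $m$ and a bounded kernel $K_0$ with $\|W_J^m-K_0\|\le1/4$ on every leaf. Since $W_J^m\ge1-m\Delta_J/C_1$, there is $\eta>0$ such that, for unit vectors $a\in L^2(F_y;\mathbb R^p)$,
$$\langle\Delta_Ja,a\rangle\le\eta\quad\Longrightarrow\quad\|K_0a\|\ge1/2.\tag{2.5}$$
Call a unit vector *visible* if $\|K_0a\|\ge1/2$. The Hilbert–Schmidt norm of $K_0$ is bounded uniformly in $y$. So an orthonormal family of visible vectors has at most $q$ members, with $q$ independent of $y$.

Fix $\delta<\frac14\min_{j}\min_FT_j1_F$ so small that the bound in (2.4) is at most $\min(c,\eta)/2$. Hats will refer to Lemma 2.6 with this $\delta$. Choose $\delta'\le\delta$ so that $|G|\le\delta'q\,|\theta_J(B)|$ implies $|\widehat G|\le|F|/2$.

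*Step 2. Collecting the solutions which could appear after a small removal.* We construct a set $G$ and functions $z^1,\dots,z^q$, starting from $G=\emptyset$ and $z^l=0$. We maintain two properties:

- On a.e. leaf, the nonzero $z^l$ are orthonormal and visible, and they are $J$-solutions a.e. on $F_y\setminus\widehat G$.
- If $q(y)$ is their number, then $|G|\le\delta'\int q(y)\,dy$.

Call $y$ *unstable* if there is a visible $a$, orthogonal to all the $z^l$, which is a $J$-solution a.e. on some $\Sigma\subset F_y$ with
$$\mu_y\big(F_y\setminus(\widehat G\cup\Sigma)\big)\le\delta'.$$
In the coordinates $\sigma_J$, these are Borel conditions on $y$ and $(1_\Sigma,a)\in L^1\times L^2$. For instance, that $a_j$ is a function of $u_j$ on $\Sigma$ reads $1_\Sigma\big(a_jT_j1_\Sigma-T_j(1_\Sigma a_j)\big)=0$.

If the unstable $y$ have positive measure, select $(\Sigma,a)$ measurably on them, and take jointly Borel representatives. On each such leaf, add $F_y\setminus(\widehat G\cup\Sigma)$ to $G$, and replace the first vanishing $z^l$ by $a$. There is such an $l$ by Step 1. Both properties persist, because $\widehat G$ increases with $G$.

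Continue transfinitely, taking unions at countable limit stages. The bounded quantity $\int q(y)\,dy$ increases strictly at each step, so the process stops at a countable stage. Then a.e. $y$ is stable, and $|\widehat G|\le|F|/2$.

*Step 3. A uniform gap.* Delete a null set from $F\setminus\widehat G$ so that all remaining leaves are stable and have the first property, and so that the $z^l$ are $J$-solutions pointwise. Apply Lemma 2.8 to $F\setminus\widehat G$ with parameter $\delta'$, choosing the first compact set in its proof to avoid this null set. We obtain a tame $F'$ on which the $z^l$ are continuous, and over which the kernel of $K_0$ depends $L^2$-continuously on $y$.

On $F'$ we have $T_j1_{F\setminus F'}\le2\delta$. By (2.4), the inequalities (2.3) persist with constant $c/2$. Let $\Delta''$ be $\Delta'$ with the list $Z_J=(z^1,\dots,z^q)$ added.

Suppose that $\Delta''_J$ is not uniformly bounded below. Then there are $y_i\to y$ in $\theta_J(F')$ and unit vectors $a^i\in L^2(F'_{y_i};\mathbb R^p)$ with $\Delta_J''a^i\to0$. Since $\Delta'_J\le\Delta''_J$, (2.4) and (2.5) show that $a^i$ is visible for large $i$.

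Embed all leaf spaces isometrically in $L^2(d\sigma_J)$, and pass to a weak limit $a$. The compact operators $K_0$ converge in norm, so $\|K_0a\|\ge1/2$. In particular $a\ne0$, and $a/\|a\|$ is visible.

The operators $\Delta_J''$ converge strongly as $y_i\to y$. Indeed, their multipliers converge boundedly in measure, by tameness and continuity. Between such multipliers, $T_I$ may be given a continuous cutoff in place of $1_B$. It is then uniformly bounded and converges on continuous functions.

Consequently $a$ is supported on $F_y'$, and $\Delta_J''a=0$. Each positive summand of $\Delta''_J$ therefore annihilates $a$. Thus $a$ is a $J$-solution on $\Sigma=F'_y$, orthogonal to all the $z^l$. This makes $y$ unstable, a contradiction. The induction is complete.

*Step 4. Conclusion.* On a $J$-leaf of the final set, put $\mathcal L=M^{\mathsf T}P_J$, so that $S_J=\mathcal L\mathcal L^*$. Let $a\perp\ker\mathcal L$. Then $a=P_Ja$. For $I\subset J$ and $z\in Z_I$, the function $z\,T_I(z\cdot a)$ is a $J$-solution, so it is orthogonal to $a$. Hence
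$$\|\mathcal La\|^2=\langle\Delta_Ja,a\rangle\ge c\|a\|^2.\qquad∎$$

### 2.4. The case of Lipschitz data

From now on the $M_j$ are Lipschitz, and $F$ is given by Theorem 2.10. The projections $P_j$ need not preserve $\operatorname{Lip}(F)$, so we approximate them. Write
$$P_j\phi(x)=\int\pi_j(u_j(x),s)\,\phi(\gamma_j(x,s))\,ds.$$
The map $t\mapsto\pi_j(t,\cdot)\in L^1$ is continuous on $u_j(F)$. For $0<\varepsilon<1$, a partition of unity gives a smooth $\pi_j^\varepsilon$, compactly supported in the chart image of $B^+$, with $\|\pi_j^\varepsilon(t,\cdot)-\pi_j(t,\cdot)\|_1\le\varepsilon$ on $u_j(F)$.

Define $P_j^\varepsilon$ by the same formula, with $\pi_j^\varepsilon$ and the extension $\tilde\phi$. It maps Lipschitz functions to Lipschitz functions of $u_j$. For a polynomial $W$ in $S_1,\dots,S_p$, let $W^\varepsilon$ be obtained by substituting $P_j^\varepsilon$ for $P_j$. Then $W^\varepsilon\to W$ in the operator norm $\|\cdot\|_\infty$ of $C(F)$. Set
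$$\|W\|_*=\limsup_{\varepsilon\to0}\ \inf\big\{\alpha\ge0:\ \exists\beta\ \forall\phi,\ \ [W^\varepsilon\phi]\le\alpha[\phi]+\beta\|\phi\|_\infty\big\}.$$

**Lemma 2.11.** *The quantity $\|\cdot\|_*$ is a finite submultiplicative seminorm. There is $C_0$ such that $\|K\|_*\le C_0\|K\|_\infty$ whenever all words of $K$ are smoothing with the same union $J$.*

*Proof.* A product $S_w=S_{j_1}\cdots S_{j_l}$ has the form
$$S_w\phi(x)=\int\kappa_w(x,s)\,\phi(\Gamma_w(x,s))\,ds.$$
Here $\kappa_w$ is bounded and supported on paths in $F$. By tameness and induction on $l$, it is $L^1$-continuous in $x\in F$. For nearby $x,x'\in F$, put
$$\mathcal D_w\phi(x,x')=\int\kappa_w(x,s)\big(\tilde\phi(\Gamma_w(x,s))-\tilde\phi(\Gamma_w(x',s))\big)\,ds.$$
We claim that, when $|x-x'|$ is small in terms of $w$ and $\varepsilon$,
$$\big|S_w^\varepsilon\phi(x)-S_w^\varepsilon\phi(x')-\mathcal D_w\phi(x,x')\big|\le\big(C_w\varepsilon[\phi]+C_{w,\varepsilon}\|\phi\|_\infty\big)|x-x'|.\tag{2.6}$$
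Pairs which are not close are controlled by $\|\phi\|_\infty$. So (2.6) implies
$$[S_w^\varepsilon\phi]\le C_w[\phi]+C_{w,\varepsilon}\|\phi\|_\infty.\tag{2.7}$$

The claim is trivial for the empty word. For $w=jv$, write the difference of the values of $S_j^\varepsilon(S_v^\varepsilon\phi)$ as an integral over $s_1$, and make the following changes.

- Freeze the outer factor $M_j\pi_j^\varepsilon$ at $x$.
- Replace $\pi_j^\varepsilon$ by $\pi_j$.
- Discard the $s_1$ with $\gamma_j(x,s_1)\in F$ and $\gamma_j(x',s_1)\notin F$. By tameness they have measure $\le\varepsilon$ for close pairs.
- Freeze the inner factor $M_j$ at $\gamma_j(x,s_1)$.

By (2.7) for $v$, each change costs an error of the size allowed in (2.6). Now apply (2.6) for $v$ to the pair $\gamma_j(x,s_1),\gamma_j(x',s_1)\in F$, and restore the discarded $s_1$. This proves (2.6), and with it the finiteness of $\|\cdot\|_*$. The seminorm properties follow from the definition.

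Let $K=\sum c_wS_w$. By (2.6) and compactness of $F$, it suffices to prove
$$\limsup_i\ h_i^{-1}\Big|\sum_wc_w\mathcal D_w\phi_i(x_i,x_i')\Big|\le C_0\|K\|_\infty\tag{2.8}$$
whenever $[\phi_i]\le1$, $\|\phi_i\|_\infty\to0$, and $x_i,x_i'\to x$ in $F$, with $h_i=|x_i-x_i'|>0$.

Let $\psi_i$ be $\tilde\phi_i$ in the chart of $J$, put $y_i=\theta_J(x_i)$ and $y_i'=\theta_J(x'_i)$, and write $\sigma_w=\sigma_J\circ\Gamma_w$. The difference under the integral in $\mathcal D_w$ is the sum of
$$\big(\psi_i(y_i,\cdot)-\psi_i(y_i',\cdot)\big)(\sigma_w(x_i,s))\qquad\text{and}\qquad\chi_i(\sigma_w(x_i,s))-\chi_i(\sigma_w(x_i',s)),$$
where $\chi_i=\psi_i(y_i',\cdot)$. After summation over $w$, the first terms give $K$ applied at $x_i$ to one function bounded by $C_0h_i$. Here $C_0$ depends only on $n$ and the charts.

Let $x_i^\tau=x_i'+\tau(x_i-x_i')$, and assume, along a subsequence, that $e_i=(x_i-x_i')/h_i$ converges. The second term contributes $h_i$ times
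$$\int_0^1\!\!\int\kappa_w(x_i,s)\,\nabla\chi_i(\sigma_w(x_i^\tau,s))\cdot\partial_x\sigma_w(x_i^\tau,s)e_i\,ds\,d\tau.$$
By Lemma 2.5(1), for each $\tau$ the inner integral pairs $\nabla\chi_i$ with an $L^1$-convergent sequence. The $\chi_i$ are uniformly Lipschitz and tend uniformly to zero, so $\nabla\chi_i\to0$ weak-$*$. By dominated convergence the double integral tends to zero, and (2.8) follows. ∎

**Lemma 2.12.** *Let $W$ be a polynomial in $S_1,\dots,S_p$ without constant term. Suppose that each $W_J$ has norm $\le3/4$ on $L^2(F_y)$ for every $J$-leaf. Then $\|W^m\|_\infty\to0$ and $\|W^m\|_*\to0$.*

*Proof.* We prove this for $W_J$ by induction on $J$, starting from $W_\emptyset=0$. Apply Lemma 2.9 to the seminorm $\max(\|\cdot\|_\infty,\|\cdot\|_*)$. With $\varepsilon=1/4$, it gives $m$ such that
$$\|W_J^m\phi\|_\infty\le\tfrac12\|\phi\|_\infty+C\sup_y\|\phi\|_{L^2(F_y)}.$$
Iterating this inequality and using the hypothesis, we get $\|W_J^l\|_\infty\to0$.

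Now apply Lemma 2.9 with small $\varepsilon$, and with $m$ so large that $\|W_J^m\|_\infty\le\varepsilon$. Then $\|K\|_\infty\le2\varepsilon$, and Lemma 2.11 gives $\|W_J^m\|_*\le(1+2C_0)\varepsilon<1$. ∎

**Theorem 2.13.** *Let $(u_j)$ be regular on $U$, and let $M_j,g$ be locally Lipschitz. Suppose that (2.1) holds a.e. on a set $E$ of positive measure, with Borel $a_j$. Then there are Lipschitz functions $b_j$ on $\mathbb R^k$ such that $\sum_jM_j\,(b_j\circ u_j)=g$ on a subset of $E$ of positive measure.*

*Proof.* Shrink $E$ so that the $a_j\circ u_j$ are bounded. Center $B$ at a density point of $E$, and take $F\subset E\cap B$ from Theorem 2.10. The range of $S$ in $L^2(F)$ is closed, equals the range of $M^{\mathsf T}P$, and contains $g$. Let $\mathscr V$ be its intersection with $C(F)$. We complexify all spaces, and take real parts at the end.

Put $A=1-(1-S/C)^l$, with $l$ so large that all $A_J$ have leafwise spectrum in $\{0\}\cup[3/4,1]$. Both $A$ and $A^\varepsilon$ map $C(F)$ into $\mathscr V$. Lemma 2.12 applies to $W=4A(1-A)$. Thus $W$ has spectral radius $<1$ on $C(F)$. Moreover, for some $m$ and all small $\varepsilon$, the operator $(W^\varepsilon)^m$ is a strict contraction for a norm $\|\phi\|_\infty+\tau[\phi]$, with $\tau=\tau(\varepsilon)>0$ small.

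So the spectra of $A$ on $\mathscr V$, and of $A^\varepsilon$ on $\operatorname{Lip}(F)$, lie in $\{|\lambda(1-\lambda)|<1/4\}$. This set is contained in the union of the disjoint discs $|\lambda|<1/2$ and $|\lambda-1|<1/2$.

For $A$ on $\mathscr V$, the first part of the spectrum is empty. Indeed, a vector $\phi$ in the corresponding Riesz subspace satisfies
$$(3/4)^m\|\phi\|_2\le\|A^m\phi\|_2=O(2^{-m}).$$
Hence $\phi=0$ a.e., and then everywhere because $F$ is tame. So $1-A$ has spectral radius $<1/2$ on $\mathscr V$. For small $\varepsilon$ the same is true of $1-A^\varepsilon$. Fix such an $\varepsilon$. Then $A^\varepsilon$ is invertible on $\mathscr V$, and its inverse has spectral radius $<2$.

Use the Riesz decomposition of $A^\varepsilon$ on $\operatorname{Lip}(F)$ to write
$$g=g_0+A^\varepsilon\phi,\qquad\phi\in\operatorname{Lip}(F),\qquad\|(A^\varepsilon)^mg_0\|_\infty=O(2^{-m}).$$
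Then $g_0\in\mathscr V$, so $g_0=(A^\varepsilon)^{-m}(A^\varepsilon)^mg_0\to0$. Therefore $g=A^\varepsilon\phi$ on $F$. Since $A$ is a polynomial in $S$ without constant term, $g=S^\varepsilon\psi$ for a Lipschitz $\psi$. Take $b_j\circ u_j=P_j^\varepsilon(M_j\psi)$. ∎

## 3. Differential equations from feedforward networks

We now use Theorem 2.13 to eliminate the nodes of a network one at a time, starting at the output. For infinitely differentiable nodes, differential equations of this kind are classical [Ost20, FKF20].

**Definition 3.1.** A *$k$-network* with $N$ nodes, on an open subset of $\mathbb R^d$, is a sequence of functions
$$v_j=\phi_j(u_j),\qquad j=1,\dots,N,$$
where

- $u_j$ is a list of at most $k$ of the functions $x_1,\dots,x_d,v_1,\dots,v_{j-1}$;
- $\phi_j$ is $C^k$ on an open set containing the range of $u_j$.

Its output is $v_N$.

Sums and products are admissible nodes. So affine layers of any width, skip connections and multiplicative gates are included.

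**Lemma 3.2.** *Let $d=n=k+1$. On a smaller open set, the $u_j$ and $\phi_j$ can be chosen, without changing the $v_j$, so that $(u_j)$ is a regular system, and so that each $\phi_j$ and its first derivatives are restrictions of Lipschitz functions on $\mathbb R^k$.*

*Proof.* Shrink the domain so that each $Du_j$ has constant rank. Locally, the entries of $u_j$ are then $C^k$ functions of a maximal independent sublist. Keep this sublist, and add input coordinates until its rank is $k$. Now apply Lemma 2.3. Since $k\ge2$, one more shrinking gives the last assertion. ∎

Fix such a network, and assume that its output $f$ is $C^\infty$. A *feature of level $i$* is a function $b\circ u_i$ with $b$ Lipschitz. We say that $f$ is *$(j,m,t)$-dependent* if there are a list $c$ of at most $t$ features of levels $\le j$, and a set of positive measure, at each point $x$ of which the numbers
$$\partial^\beta f(x),\qquad|\beta|\le m,$$
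are algebraically dependent over the field $\mathbb Q(c(x))$. For $j=0$ the list is empty.

**Lemma 3.3.** *If $j\ge1$ and $f$ is $(j,m,t)$-dependent, then it is $\big(j-1,\ m+t,\ (t+kN)(k+1)^t\big)$-dependent.*

*Proof.* Let $b$ list the $\ell\le t$ features of level $j$. Let $c^0$ list the others, together with all $(\partial_q\phi_i)\circ u_i$ for $i<j$. Let $X=(X^1,\dots,X^n)$ be the vector of signed maximal minors of $Du_j$. Then $X\ne0$ and $Xu_j=0$. By the chain rule, the entries of $X$ and of $Du_i$, $i\le j$, are integer polynomials in $c^0$.

Use a variable $Z_\beta$ for $\partial^\beta f$. At each point of the given set, choose a nonzero relation of least differential order and, subject to that, of least degree. By minimality, its derivative in some $Z_\beta$ of top order is nonzero at that point. Clear denominators. There are only countably many rational polynomials, so a single $Q_0(b,c^0,Z)$, of some order $m_0\le m$, serves on a set $E_0$ of positive measure. On $E_0$ we have $Q_0=0$, and the symbol
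$$\varsigma_0(x,\xi)=\sum_{|\beta|=m_0}\frac{\partial Q_0}{\partial Z_\beta}\,\xi^\beta$$
is a nonzero polynomial in $\xi$.

We construct increasing lists $c^h$ of features of levels $<j$, decreasing sets $E_h$ of positive measure, and rational polynomials $Q_h(b,c^h,Z)$ vanishing on $E_h$. The order of $Q_h$ will be $m_0+h$, and its symbol will be $\varsigma_0(x,\xi)(X\cdot\xi)^h$.

Suppose $Q_h$ is given, and write the entries of $c^h$ as $c_\nu\circ u_{i(\nu)}$. As a function of $x$, $Q_h$ is locally Lipschitz, so its derivative along $X$ vanishes a.e. on $E_h$. The chain rule holds a.e., because submersions pull null sets back to null sets. Since $Xb=0$, we obtain
$$\sum_{\beta,l}\frac{\partial Q_h}{\partial Z_\beta}\,X^l\,\partial^{\beta+e_l}f+\sum_{\nu,q}\frac{\partial Q_h}{\partial c_\nu}\,(Xu_{i(\nu)})_q\ \big((\partial_qc_\nu)\circ u_{i(\nu)}\big)=0\tag{3.1}$$
a.e. on $E_h$.

This is an equation of the form (2.1) for the functions $\partial_qc_\nu$, and its data are locally Lipschitz. By Theorem 2.13, it remains true on some $E_{h+1}\subset E_h$ of positive measure after these functions are replaced by Lipschitz ones. Append the replacements to $c^h$, and let $Q_{h+1}$ be the polynomial on the left of (3.1). It has the stated order and symbol. The earlier relations are unaffected, and the length of the list is multiplied by $k+1$.

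Fix $x\in E_\ell$, put $\mathbb K=\mathbb Q(c^\ell(x))$, and let $R$ be the number of $\beta$ with $|\beta|\le m_0+\ell$. Regard $Q_0,\dots,Q_\ell$ as polynomials over $\mathbb K$ in the $\ell+R$ variables $(b,Z)$. They vanish at the point $(b(x),(\partial^\beta f(x))_\beta)$. Their gradients there are linearly independent, because their orders increase and their symbols are nonzero.

By the Jacobian criterion, the coordinates of this point have transcendence degree at most
$$\ell+R-(\ell+1)=R-1$$
over $\mathbb K$. So the $R$ derivatives of $f$ at $x$ are algebraically dependent over $\mathbb K$. ∎

**Theorem 3.4.** *For $k\ge2$ and $N\ge1$ there is an integer $m=m(k,N)$ with the following property. Let $d>k$, and let $f$ be real analytic on a connected open set $\Omega\subset\mathbb R^d$. Suppose that, on some nonempty open subset, $f$ is the output of a $k$-network with at most $N$ nodes. Then there is a nonzero polynomial $Q$ with integer coefficients such that*
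$$Q\big((\partial^\beta f)_{|\beta|\le m}\big)=0\quad\text{on }\Omega.$$

*Proof.* Adding identity nodes, we may assume that there are exactly $N$. First let $d=k+1$, and apply Lemma 3.2. Since $f=\phi_N\circ u_N$, the function $f$ is $(N,0,1)$-dependent. After $N$ applications of Lemma 3.3, its derivatives up to an order $m(k,N)$ are algebraically dependent over $\mathbb Q$ on a set of positive measure.

For $d>k+1$, work in a box and apply this to each slice on which the last $d-k-1$ variables are fixed. Fubini's theorem gives the same conclusion in $\mathbb R^d$.

By countability, one polynomial $Q$ gives a relation on a set of positive measure. An analytic function which vanishes on such a set vanishes on $\Omega$. ∎

## 4. Applications to Gaussian-kernel models

Gaussian-kernel methods and compositional models describe two classes of targets which admit fast learning rates. Theorem 3.4 shows that a typical member of the first class lies outside the second, when the smoothness of the nodes is at least their maximal fan-in. Throughout this section, $2\le k<d$.

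**Corollary 4.1.** *Let $f$ be entire, with the numbers $\partial^\beta f(0)$ algebraically independent over $\mathbb Q$. Then no $k$-network computes $f$ on any nonempty open set. An example is*
$$f(x)=\sum_{\beta\in\mathbb N^d}e^{-\sqrt{p_\beta}}\ \frac{x^\beta}{\beta!},$$
*where the $p_\beta$ are distinct primes.*

*Proof.* Evaluate the equation of Theorem 3.4 at $0$. In the example, the $\sqrt{p_\beta}$ are algebraic numbers which are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the numbers $e^{-\sqrt{p_\beta}}$ are algebraically independent. ∎

Taking $d=k+1$, we obtain a strict hierarchy. One entire node of fan-in $k+1$ cannot be replaced by any finite number of $C^k$ nodes of fan-in $k$, at any depth.

**Corollary 4.2.** *The conclusion of Corollary 4.1 holds for almost every sample of the centered Gaussian process with covariance $e^{-|x-x'|^2/2}$. It also holds for a residual set of functions in the reproducing kernel Hilbert space of this kernel.*

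*Proof.* In both cases
$$f(x)=e^{-|x|^2/2}\sum_\beta\xi_\beta\frac{x^\beta}{\sqrt{\beta!}},$$
where the $\xi_\beta$ are independent standard Gaussians, or $\xi\in\ell^2$, respectively. These functions are entire, almost surely in the first case. The derivatives at $0$ of order $\le m$ are an invertible linear image of $(\xi_\beta)_{|\beta|\le m}$. So each of the countably many integer relations defines a null event in the first case, and a closed nowhere dense set in the second. ∎

**Corollary 4.3.** *Fix $N$.*

1. *Almost every polynomial of degree $m(k,N)$ in $d$ variables needs more than $N$ nodes in any $k$-network which computes it on a nonempty open set.*
2. *Let $f$ be as in Corollary 4.1, and fix $0<\alpha\le1$ and $R<\infty$. Then $f$ has positive uniform distance, on $[0,1]^d$, from the outputs of all $k$-networks with at most $N$ nodes whose node functions are globally defined and have $C^{k,\alpha}$ norm at most $R$.*

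*Proof.* (1) Almost every coefficient vector is algebraically independent over $\mathbb Q$.

(2) There are finitely many graphs with at most $N$ nodes. If the distance were zero, the Arzelà–Ascoli theorem would give a limiting $k$-network with output $f$ on the cube. ∎

**Remark 4.4.** The bound $m(k,N)$ is a tower of exponentials, and Corollary 4.3(2) gives no rate. Smoothness beyond $C^2$ was used only in Section 2.1, to control brackets of length up to $k$. We do not know whether a smoothness independent of the fan-in suffices in Theorem 3.4.
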